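\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\Code}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\Vw}{\mathcal U}
\newcommand{\Dom}{\mathcal V}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Cu}{\overline C_0}

\title{Uncomputability of the Zero-Error Capacity of Noisy Channels\\ with a Fixed Positive Fraction of Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

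\begin{document}
\maketitle

\begin{abstract}
Boche and Deppe proved that the zero-error capacity of discrete memoryless channels is not Banach--Mazur computable. Their proof uses channels whose zero entries cannot be recognized, so it does not apply when the transition probabilities are given exactly. We study the zero-error capacity when, in addition, an adversary may erase a fraction $\delta$ of the outputs. This quantity tends to the ordinary zero-error capacity as $\delta\to0$. For every fixed computable $\delta\in(0,1)$, we prove that it is uncomputable even for channels given by exact rational matrices, the finite alphabets being part of the input. No algorithm approximates it up to a constant factor and an additive constant, and it is not semi-decidable whether it lies below a given rational number. The proof is a reduction from the sofic value of subgroup tests. The case $\delta=0$ with exact input, which is the computability of the Shannon capacity of graphs, is not settled here.
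\end{abstract}

\section{Introduction}

In 1956 Shannon \cite{S56} defined the zero-error capacity $C_0(W)$ of a discrete memoryless channel (DMC) $W$ and observed that it depends only on the confusability graph $G_W$. Ahlswede \cite{A70} later identified it with the maximal-error capacity of a deterministic arbitrarily varying channel. Neither description has led to a general method of evaluation. Already the pentagon required Lov\'asz's theta function \cite{L79}, and Alon and Lubetzky \cite{AL06} showed that short codes can be very poor predictors of the capacity.

Boche and Deppe \cite{BD} asked whether a Turing machine can evaluate $C_0$. They proved that $C_0$ is not Banach--Mazur computable on channels with computable real entries. The reason is that $C_0$ jumps when an entry of $W$ becomes zero, and equality with zero is undecidable for computable reals. Their theorem therefore concerns the passage from $W$ to $G_W$. If the entries are given as fractions, this passage is immediate. For such exact inputs, \cite{BD} leaves open both the computability of the capacity and the semi-decidability of its strict sublevel sets.

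We show that uncomputability does occur for exact inputs as soon as the code must also withstand a positive fraction of erasures, however small. Let $C_0(W,\delta)$ be the largest rate of error-free communication over $W$ when up to $\delta n$ of the $n$ outputs may be erased at arbitrary positions. This number again depends only on $G_W$, and it converges to $C_0(W)$ as $\delta\to0$. Fix any computable $\delta\in(0,1)$ and any constant $c\ge1$. We prove that no Turing machine, given a rational channel $W$ on arbitrary finite alphabets, always returns a rational number $R$ with
\[
 \frac1c\,C_0(W,\delta)-c\ \le\ R\ \le\ c\,C_0(W,\delta)+c .
\]
Moreover, the relation $C_0(W,\delta)<\lambda$ between rational channels and rational thresholds is not semi-decidable. Compared with \cite{BD}, the machine is given the confusability graph and is asked for much less accuracy. In return we need $\delta>0$ and alphabets of unbounded size.

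Codes with a prescribed distance in a graph belong to the setting of Dalai's Elias bounds \cite{D15}. They are also codes for a special adversarial channel, and for such channels Wang, Budkuley, Bogdanov and Jaggi \cite{WBBJ} characterized when positive rates are possible. Uncomputability from exact data is known for several other models: channels with memory \cite{EP18}, the quantum capacity \cite{QC}, and Gaussian networks \cite{Wy}. The last paper also surveys recent results on discrete multi-user channels. In zero-error theory, Bhattacharyya, Mehta and Zhao \cite{BMZ} proved undecidability for a restricted one-shot entanglement-assisted capacity of classical-quantum channels. Our result concerns the asymptotic rate of a classical memoryless channel with one sender, one receiver and no assistance.

The papers \cite{BMZ,Wy} rely on undecidability results for nonlocal games. We use a descendant of $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}, the theorem on subgroup tests of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}. Several classical ideas enter the reduction. Sending the same symbol through complementary graphs goes back to \cite{S56,L79}; see also \cite{Al98}. Conditioning a code until its coordinates are weakly dependent is Ahlswede's wringing method \cite{A82}, also known as correlation rounding \cite{RT12}. Refining a pair of subfamilies one coordinate at a time is in the spirit of Frankl and R\"odl \cite{FR87}.

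Section~\ref{basic} contains the definitions and the theorem on subgroup tests. In Section~\ref{construction} we associate channels with a test and construct good codes when the test has value one. In Section~\ref{converse} we prove the converse, which applies to arbitrary codes of arbitrary length. Section~\ref{results} combines the two bounds into the computability results, and Section~\ref{conclusions} discusses what remains open.

\section{Basic Definitions and Results}\label{basic}

Logarithms are to base two, and $[n]=\{1,\dots,n\}$. We refer to \cite{PR89} for computable analysis.

\begin{Definition}
A sequence $(x_i)$ of real numbers is \emph{computable} if a Turing machine, given $i$ and $N$, returns a rational number within $2^{-N}$ of $x_i$. A real number is computable if the corresponding constant sequence is. A function is \emph{Banach--Mazur computable} if it maps computable sequences to computable sequences. A set of finite objects is \emph{semi-decidable} if some Turing machine halts precisely on its elements.
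\end{Definition}

A DMC is a stochastic matrix $W(y|x)$ with finite input alphabet $\X$ and finite output alphabet $\Y$. A \emph{rational channel} is a DMC with rational entries, presented by its alphabet sizes and by the numerators and denominators of the entries.

Two letters $x,x'$ are \emph{distinguishable} if $W(\cdot|x)$ and $W(\cdot|x')$ have disjoint supports. The graph $G_W$ joins distinct letters that are not distinguishable. It can be read off a rational channel. Conversely, from a finite graph one computes a rational channel with that confusability graph: the outputs are the vertices and edges, and an input vertex produces itself or an incident edge, uniformly at random. Graphs and rational channels are thus interchangeable as inputs.

For $x,y\in\X^n$ let $d(x,y)$ be the number of positions at which $x$ and $y$ have distinguishable letters. A code can be decoded without error after every pattern of at most $\delta n$ erased outputs if and only if $d(x,y)>\delta n$ for all distinct codewords. Indeed, two codewords can lead to the same observation exactly when all positions that distinguish them are erased.

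\begin{Definition}
For $0\le\delta<1$, let $M(W,n,\delta)$ be the largest size of a set $\Code\subseteq\X^n$ with $d(x,y)>\delta n$ for all distinct $x,y\in\Code$. We put
\[
 C_0(W,\delta)=\liminf_{n\to\infty}\frac{\log M(W,n,\delta)}n,\qquad
 \Cu(W,\delta)=\limsup_{n\to\infty}\frac{\log M(W,n,\delta)}n .
\]
\end{Definition}

For $\delta=0$ both numbers equal $C_0(W)$. We will not need to know whether they agree for $\delta>0$, since our results cover both.

\begin{Lemma}\label{limit}
For every DMC $W$, both $C_0(W,\delta)$ and $\Cu(W,\delta)$ converge to $C_0(W)$ as $\delta\to0$.
\end{Lemma}
\begin{proof}
Both are at most $C_0(W)$. Take a zero-error code of length $b$ with $M$ words, and use it as the alphabet of an outer code of length $\lfloor n/b\rfloor$ and Hamming distance greater than $\delta n$. For $b\delta<1/2$ the Gilbert bound gives
\[
 C_0(W,\delta)\ge\frac{(1-b\delta)\log M-H_2(b\delta)}b ,
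\]
where $H_2$ is the binary entropy. Let $\delta\to0$ and take the supremum over inner codes.
\end{proof}

We now describe the undecidable problem from which we start.

\begin{Definition}
A \emph{subgroup test} $\T=(S,K,\D)$ consists of a nonempty finite set $S$, a nonempty finite subset $K$ of the free group $\FF$ on $S$, and a family $\D$ of subsets of $K$. For a right action of $\FF$ on a nonempty finite set $\Omega$, a point $v\in\Omega$ is \emph{accepted} if
\[
 \{w\in K: v\cdot w=v\}\in\D .
\]
The \emph{value} $\val(\T)$ is the supremum, over all finite actions, of the fraction of accepted points.
\end{Definition}

\begin{Theorem}[Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}]\label{tests}
There is an algorithm that assigns to each Turing machine a subgroup test $\T$ such that $\val(\T)=1$ if the machine halts, and $\val(\T)<1$ if it does not.
\end{Theorem}

This is the combination of \cite[Theorem~7.3]{BCLV} and \cite[Theorem~1.1]{BCV}. In \cite{BCLV} a test draws one of finitely many pairs $(K_i,\D_i)$ at random, and its value over finite actions is called the sofic value. We obtain the form above by imposing all pairs of positive probability at once. This does not affect whether the value equals one.

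\section{Channels Associated with a Subgroup Test}\label{construction}

Fix a test $\T=(S,K,\D)$. Let $e$ be the identity of $\FF$ and let $B_j$ be the set of reduced words of length at most $j$. Choose $L\ge1$ with $K\subseteq B_L$, and let $\Sigma=[2|K|+1]$ be a set of \emph{colours}. The letters of our channel will describe the surroundings of a point in an action, up to a radius determined by an integer $J\ge L$.

\begin{Definition}
Let $Z$ be a set. For a map $a:B_{J+L}\to\Sigma\times Z$, let $K(a)$ be the set of $w\in K$ such that $a(w)$ and $a(e)$ have the same colour. We call $a$ a \emph{chart} over $Z$ if
\[
 K(a)\in\D\qquad\text{and}\qquad a(wu)=a(u)\quad\text{for all }w\in K(a),\ u\in B_J .
\]
The \emph{centre} of $a$ is $a(e)$. For $s\in S\cup\{e\}$, the \emph{view} $a^s:B_J\to\Sigma\times Z$ is given by $a^s(u)=a(su)$.
\end{Definition}

The first lemma says that charts whose views can be matched up yield a good action, provided that centres are not repeated too often.

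\begin{Lemma}\label{extract}
Let $\gamma>0$, $m\in\NN$ and $J\ge L\lceil m/\gamma\rceil$. Let $a_1,\dots,a_n$ be charts over some set, with the following properties.
\begin{enumerate}
\item For each $s\in S$ there is a permutation $\pi_s$ of $[n]$ such that $a^e_{\pi_s(v)}=a^s_v$ for all but $\gamma n$ indices $v$.
\item For all but $\gamma n$ indices $v$, at most $m$ indices $v'$ satisfy $a_{v'}(e)=a_v(e)$.
\end{enumerate}
Then $\val(\T)\ge1-5\gamma L|K|$.
\end{Lemma}
\begin{proof}
Let $N_j(v)$ be the number of $v'$ such that $a_{v'}=a_v$ on $B_j$. This positive integer is non-increasing in $j$, so it drops fewer than $m$ times if $N_0(v)\le m$. Averaging over $j=iL$ with $0\le i<\lceil m/\gamma\rceil$, we find $j\le J-L$ such that $N_{j+L}(v)=N_j(v)$ for all but $2\gamma n$ indices $v$.

Partition $[n]$ into classes according to the restriction of $a_v$ to $B_j$. Call a class \emph{stable} if its charts also agree on $B_{j+L}$. All but $2\gamma n$ indices lie in stable classes. Call $v$ a \emph{witness} for $s$ if $a^e_{\pi_s(v)}=a^s_v$ and the classes $P\ni v$ and $P'\ni\pi_s(v)$ are stable. In this case we write $P\to_sP'$. For all $v'\in P$, $v''\in P'$ and $u\in B_{j+L-1}$ we then have
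\begin{equation}\label{shift}
 a_{v''}(u)=a_{v'}(su),\qquad a_{v'}(u)=a_{v''}(s^{-1}u).
\end{equation}
In particular, $P$ and $P'$ determine each other.

Number the elements of every class. Whenever $P\to_sP'$, send the $i$th element of $P$ to the $i$th element of $P'$ for $i\le\min(|P|,|P'|)$. This defines a partial injection of $[n]$. There are at least $(1-5\gamma)n$ witnesses for $s$, and at most $\min(|P|,|P'|)$ of them lie in $P$. Hence the domain has at least $(1-5\gamma)n$ elements. Extend each partial injection to a permutation $v\mapsto v\cdot s$. This defines a right action of $\FF$ on $[n]$.

For all but $5\gamma L|K|n$ starting points $v$, the paths that spell the words of $K$ use only the partial injections and their inverses. Fix such a $v$ and let $w\in K$. The points $v$ and $v\cdot w$ have the same number within their classes. By \eqref{shift} and induction on the length of the word,
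\[
 a_{v\cdot w}(u)=a_v(wu)\qquad(u\in B_{j+L-|w|}).
\]
If $w\in K(a_v)$, then $v\cdot w$ lies in the class of $v$, and so $v\cdot w=v$. If $w\notin K(a_v)$, the centres of $a_{v\cdot w}$ and $a_v$ have different colours, and so $v\cdot w\ne v$. Since $K(a_v)\in\D$, the point $v$ is accepted.
\end{proof}

From now on $\delta\in(0,1)$ is a fixed computable number. The construction has three free parameters: a rational $\varepsilon\in(0,1)$ and integers $m\ge1$ and $q\ge2$. We compute rational numbers $\alpha,\varphi,\theta$ with
\begin{equation}\label{parameters}
 0<\alpha\le\frac{\min(\delta,1-\delta)}{2|S|},\qquad
 \varphi=\frac{\alpha\varepsilon^2}{16},\qquad
 \delta+\varphi<\theta<\delta+2\varphi ,
\end{equation}
and a common denominator $k$ of $\alpha$ and $\theta$. These numbers do not depend on $m$ or $q$. We then put
\[
 J=L\lceil m/\varepsilon\rceil,\qquad r=m\,|S|\,|B_J| .
\]
Let $\A$ be the set of charts over $[q]$, and let $\Vw$ be the set of all maps $B_J\to\Sigma\times[q]$. A \emph{system of tables} consists of symmetric functions
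\[
 h_{s,\ell}:\Vw\times\Vw\to\{0,1\}\quad(s\in S,\ \ell\in[r]),\qquad
 z:\A^r\times\A^r\to\ZZ_k ,
\]
where each $h_{s,\ell}$ vanishes on the diagonal. For $a=(a_1,\dots,a_r)$ and $b=(b_1,\dots,b_r)$ in $\A^r$ define
\begin{equation}\label{p}
 p(a,b)=\theta+\alpha\sum_{s\in S}\Big(\max_{\ell}h_{s,\ell}(a_\ell^s,b_\ell^s)-\max_{\ell}h_{s,\ell}(a_\ell^e,b_\ell^e)\Big).
\end{equation}
By \eqref{parameters}, $kp(a,b)$ is an integer between $0$ and $k$. For $t\in\ZZ_k$, let $\chi_t(a,b)=1$ if the representative of $z(a,b)+t$ in $\{0,\dots,k-1\}$ is less than $kp(a,b)$, and let $\chi_t(a,b)=0$ otherwise. Then
\begin{equation}\label{replica}
 \sum_{t\in\ZZ_k}\chi_t(a,b)=kp(a,b).
\end{equation}

\begin{Definition}\label{channel}
The \emph{associated channel} $W$ is the rational channel obtained from the following graph. The input alphabet is $(\ZZ_k\times\A^r)\cup\{*\}$. The letter $*$ is not distinguishable from any letter. The letters $(t,a)$ and $(t',b)$ are distinguishable if and only if
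\[
 t=t',\qquad |\{\ell:a_\ell(e)=b_\ell(e)\}|<\varepsilon r,\qquad \chi_t(a,b)=1 .
\]
\end{Definition}

The two maxima in \eqref{p} cancel when they are summed over the points of an action. This gives large codes.

\begin{Lemma}\label{direct}
If $\val(\T)=1$, then for every system of tables
\[
 C_0(W,\delta)\ge\frac rk\,(\varphi\varepsilon\log q-1).
\]
\end{Lemma}
\begin{proof}
Fix a finite action in which the fraction $\rho$ of rejected points satisfies $\theta-\varphi-\rho>\delta$. For large $n$, let $\Omega$ be the disjoint union of as many copies of it as the condition $k|\Omega|\le n$ permits. The graph on $\Omega$ that joins $v$ to $v\cdot w$ whenever $w\in K$ and $v\cdot w\ne v$ has degree at most $2|K|$. It therefore has a proper colouring $\operatorname{col}:\Omega\to\Sigma$.

For $\zeta\in[q]^{\Omega\times[r]}$ put
\[
 a_{v,\ell}(u)=\big(\operatorname{col}(v\cdot u),\,\zeta(v\cdot u,\ell)\big),\qquad a_v=(a_{v,1},\dots,a_{v,r}).
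\]
Then $K(a_{v,\ell})=\{w\in K:v\cdot w=v\}$, so $a_{v,\ell}$ is a chart whenever $v$ is accepted. The codeword of $\zeta$ has a position for each $(v,t)\in\Omega\times\ZZ_k$. This position carries $(t,a_v)$ if $v$ is accepted and $*$ otherwise. We pad the word to length $n$ with the letter $*$.

By greedy selection there are at least $(q^{\varphi\varepsilon}/2)^{r|\Omega|}$ arrays $\zeta$ of which any two agree in at most $\varphi\varepsilon r|\Omega|$ entries. Let $(a_v)$ and $(b_v)$ come from two of them. Formula \eqref{p} defines a number $p(a_v,b_v)\in[0,1]$ for rejected $v$ as well. Since $a^s_{v,\ell}=a^e_{v\cdot s,\ell}$, and likewise for $b$, we have
\[
 \sum_{v\in\Omega}p(a_v,b_v)=\theta|\Omega| .
\]
At most $\varphi|\Omega|$ points $v$ have $\varepsilon r$ or more equal centres, and $\rho|\Omega|$ points are rejected. By \eqref{replica}, every other point supplies $kp(a_v,b_v)$ distinguishing positions. The distance of the two codewords is thus at least $(\theta-\varphi-\rho)k|\Omega|$. As $k|\Omega|=n-O(1)$, this exceeds $\delta n$ for all large $n$.
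\end{proof}

\section{The Converse}\label{converse}

We want to show that, for suitable tables, every large code contains charts as in Lemma~\ref{extract}. Suppose that some view occurs more often in the subtracted term of \eqref{p} than in the added term. We will steer two random codewords so that this view contributes a one to $h_{s,\ell}$, which lowers their expected distance. As $\theta$ is only slightly larger than $\delta$, this cannot be done often.

In this section $\T,\delta,\varepsilon$ and $m$ are fixed and $q$ tends to infinity. All terms $O(\cdot)$ and $o(\cdot)$ are uniform in the block length and in the code. Put
\[
 \beta=\frac{\varphi}{2|S|r},\qquad \kappa=\lceil(\log q)^{12}\rceil,\qquad \tau=\kappa^{-5},\qquad \eta=2\kappa^{-1/4},\qquad \Lambda=(\log q)^2 .
\]
Thus $\beta$ is a constant, $\log(1/\tau)=O(\log\log q)$ and $\eta\Lambda=o(1)$.

For $a,b\in\A^r$ let $g_t(a,b)=\chi_t(a,b)-p(a,b)$ if $a\ne b$, and let $g_t(a,a)=0$. The \emph{centred kernels} are the functions $h_{s,\ell}-\beta$, with domain $\Vw$, and the functions $g_t$, with domain $\A^r$. They take values in $[-1,1]$. Kernels with different indices are regarded as different.

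A signed measure $\mu$ on a finite set, or on a product of two finite sets, is \emph{thin} if $|\mu|$ has total mass at most one and gives mass at most $\sqrt\tau$ to each event that fixes the value of one coordinate.

\begin{Lemma}\label{tables}
For all large $q$ there is a system of tables such that every centred kernel $f$, with domain $\Dom$, has the following properties.
\begin{enumerate}
\item For all thin $\mu,\nu$ on $\Dom$,
\[
 \Big|\sum_{\omega,\omega'}\mu(\omega)\nu(\omega')f(\omega,\omega')\Big|\le\eta .
\]
\item Let $h=h_{s,\ell}$ and let $\mu,\nu$ be thin on $\Vw\times\Dom$. If $f$ is the kernel $h-\beta$, assume also that $|\mu|$ or $|\nu|$ gives mass at most $\sqrt\tau$ to the diagonal. Then
\[
 \Big|\sum_{\xi,\omega,\xi',\omega'}\mu(\xi,\omega)\nu(\xi',\omega')h(\xi,\xi')f(\omega,\omega')\Big|\le\eta .
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
Choose the entries of the tables independently for all unordered pairs of distinct arguments. An entry of $h_{s,\ell}$ equals one with probability $\beta$, and an entry of $z$ is uniform. We prove the second assertion. The proof of the first is the same with the factor $h$ and the coordinates $\xi,\xi'$ omitted.

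Consider two lists $(\xi_i,\omega_i,\sigma_i)_i$ and $(\xi'_j,\omega'_j,\sigma'_j)_j$, each with at most $\kappa$ entries, where $\sigma_i,\sigma'_j$ are signs. Call them \emph{separated} if all the elements $\omega_i,\omega'_j$ are distinct and, when $f$ is $h-\beta$, no pair $\{\omega_i,\omega'_j\}$ equals a pair $\{\xi_{i'},\xi'_{j'}\}$. For separated lists, condition on all values $h(\xi_i,\xi'_j)$. If $f=g_t$, condition on all tables other than $z$. The values $f(\omega_i,\omega'_j)$ are then independent and have mean zero. By Hoeffding's inequality, the bound
\begin{equation}\label{lists}
 \Big|\sum_{i,j}\sigma_i\sigma'_j\,h(\xi_i,\xi'_j)f(\omega_i,\omega'_j)\Big|\le\kappa^{7/4}
\end{equation}
fails with probability at most $2\exp(-\kappa^{3/2}/2)$. There are $\exp(O(\kappa\log q))$ choices of $f$, $h$ and the lists. For large $q$ we can therefore fix tables for which \eqref{lists} holds for all separated lists.

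Now let $\mu,\nu$ be given. Make $\kappa$ independent draws from $|\mu|$, where a draw yields nothing with the missing probability, and attach to each result the sign of $\mu$. Do the same, independently, for $\nu$. The expectation of the sum in \eqref{lists} is $\kappa^2$ times the sum to be estimated.

The elements $\omega_i,\omega'_j$ fail to be distinct with probability at most $2\kappa^2\sqrt\tau$. If $f$ is $h-\beta$, assume by symmetry that $|\mu|$ has small mass on the diagonal. Then some $\omega_i$ equals some $\xi_{i'}$ or $\xi'_{j'}$ with probability at most $2\kappa^2\sqrt\tau$. The lists are thus separated except with probability $4\kappa^{-1/2}$. The sum to be estimated has absolute value at most $\kappa^{-1/4}+4\kappa^{-1/2}\le\eta$.
\end{proof}

We fix such tables. A nonempty finite set $F$ always carries the uniform distribution, and we write $\Pr_F$, $H_F$ and $I_F$ for the corresponding probability, entropy and mutual information. A function is \emph{light} on $F$ if it takes each value with probability at most $\tau$.

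The next lemma steers one pair of values and bounds the effect on any other pair by mutual information. This form of the bound will allow us to sum over arbitrarily many positions.

\begin{Lemma}\label{coupling}
Let $q$ be large, let $h=h_{s,\ell}$, and let $U:F\cup F'\to\Vw$ be light on both $F$ and $F'$. There is a coupling $\pi$ of the two distributions of $U$ with $\pi(h=1)\ge1/5$ and the following property.

Draw $(\xi,\xi')$ from $\pi$, and then draw $x$ and $y$ independently and uniformly from $F\cap\{U=\xi\}$ and $F'\cap\{U=\xi'\}$. Let $f$ be a centred kernel with domain $\Dom$, and let $V:F\cup F'\to\Dom$ be constant or light on each of $F,F'$. If $f$ is $h-\beta$, assume that $\Pr_F(U=V)\le\tau$ or $\Pr_{F'}(U=V)\le\tau$. Then $\EE f(V(x),V(y))$ differs from the average of $f(V(\cdot),V(\cdot))$ over $F\times F'$ by at most
\[
 \frac{\eta}{2\beta}\,\big(I_F(U;V)+I_{F'}(U;V)\big).
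\]
\end{Lemma}
\begin{proof}
Let $P_U,P'_U$ be the distributions of $U$ on $F,F'$. Means of functions on $\Vw\times\Vw$ refer to these distributions. Let $A$ be the set of rows of $h$ with mean at most $2\beta$, and let $A'$ be the corresponding set of columns. The first part of Lemma~\ref{tables}, applied to the restriction of $P_U$ to the complement of $A$, gives $P_U(A)\ge1-\eta/\beta$. Likewise $P'_U(A')\ge1-\eta/\beta$. Hence the function
\[
 h_0(\xi,\xi')=1_A(\xi)\,1_{A'}(\xi')\,h(\xi,\xi')
\]
has mean at least $\beta-\eta-2\eta/\beta$. Let $\tilde h$ be $h_0$ minus its row mean, minus its column mean, plus its overall mean. All row and column means of $\tilde h$ vanish, and $\tilde h\ge h_0-4\beta$. Therefore
\[
 \pi(\xi,\xi')=P_U(\xi)P'_U(\xi')\Big(1+\frac{\tilde h(\xi,\xi')}{4\beta}\Big)
\]
is a coupling. Its density is at least $h_0/(4\beta)$, so $\pi(h=1)\ge1/4-o(1)$.

Let $P$ be the distribution of $(U,V)$ on $F$, let $Q$ be the product of its marginals, and put $\Delta=P-Q$ and $I=I_F(U;V)$. Define $\Delta'$ and $I'$ in the same way on $F'$. If we transfer the centring from $\tilde h$ to the two joint distributions, the difference to be estimated becomes
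\begin{equation}\label{difference}
 \frac1{4\beta}\sum_{\xi,\omega,\xi',\omega'}\Delta(\xi,\omega)\Delta'(\xi',\omega')\,h_0(\xi,\xi')f(\omega,\omega').
\end{equation}
It vanishes if $I=0$ or $I'=0$. Otherwise $V$ is light on both sets. The Cauchy--Schwarz inequality and the standard bound $\sum(\sqrt P-\sqrt Q)^2\le I$ give, for every event $E$,
\[
 |\Delta|(E)\le\sqrt{2I\,(P(E)+Q(E))}.
\]
It follows that $\mu=1_A\Delta/(2\sqrt I)$ and $\nu=1_{A'}\Delta'/(2\sqrt{I'})$ are thin. If $\Dom=\Vw$ and $\Pr_F(U=V)\le\tau$, then both $P$ and $Q$ give mass at most $\tau$ to the diagonal, so $|\mu|$ gives it mass at most $\sqrt\tau$. The same holds for $F'$ and $\nu$. By the second part of Lemma~\ref{tables}, \eqref{difference} has absolute value at most $\eta\sqrt{II'}/\beta\le\eta(I+I')/(2\beta)$.
\end{proof}

We next describe the subcodes to which Lemma~\ref{coupling} will be applied. Call $\Code\subseteq(\ZZ_k\times\A^r)^n$ \emph{homogeneous} if, at each position $v$, all its words have the same first component $t_v$ and the same colours at corresponding entries of their charts. On such a code we consider the following functions of the codeword:
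\begin{itemize}
\item the tuples $X_v=(X_{v,1},\dots,X_{v,r})\in\A^r$, for $v\in[n]$;
\item the views $X^s_{v,\ell}$, for $v\in[n]$, $\ell\in[r]$ and $s\in S\cup\{e\}$;
\item the centres $X_{v,\ell}(e)$, for $v\in[n]$ and $\ell\in[r]$.
\end{itemize}
Tuples and views together are called \emph{fields}. Unless stated otherwise, fields and centres are counted by their indices. There are $O(n)$ fields. A view takes at most $q^{|B_J|}$ values on $\Code$, and a centre at most $q$ values.

\begin{Definition}
A nonempty subset $F$ of a homogeneous code is \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] Every field is constant or light on $F$.
\item[(R2)] For any two views $U,V$, the probability $\Pr_F(U=V)$ equals $1$ or is at most $\tau$.
\item[(R3)] For every view $U$, the sum of $I_F(U;V)$ over all fields $V$ is at most $\Lambda$.
\item[(R4)] A centre that is not constant on $F$ coincides on $F$ with at most $m$ centres, itself included.
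\end{enumerate}
\end{Definition}

To \emph{split} $F$ by a function $Y$ means to replace $F$ by a level set of $Y$, chosen with probability proportional to its size. This lowers $\log|F|$ by $H_F(Y)$ in expectation.

\begin{Lemma}\label{regular}
Let $\Code$ be homogeneous of length $n$. There is a function $\Psi\ge0$ on its nonempty subsets with the following properties.
\begin{enumerate}
\item $\Psi(\Code)\le n\,(r/m+o(1))\log q$.
\item No split increases $\Psi$ in expectation.
\item If $F$ is not regular, there is a non-constant function $Y$ on $F$ such that splitting by $Y$ lowers $\Psi$ by at least $H_F(Y)$ in expectation.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $N_1(F)$ be the number of fields that are not constant on $F$. Let $N_2(F)$ be the number of different functions on $F$ that occur as views, and let $N_3(F)$ be the number of centres that are not constant on $F$. Put
\[
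 \Psi(F)=\big(N_1(F)+N_2(F)\big)\log\frac3\tau+\frac{|B_J|\log q}{\Lambda}\sum_{\text{fields }V}H_F(V)+\frac{\log q}m\,N_3(F).
\]
The three terms are $O(n\log\log q)$, $O(n)$ and at most $(nr/m)\log q$, respectively. The counts never increase under a split, and the entropies do not increase in expectation. This proves the first two assertions.

If (R1) or (R2) fails, let $Y$ be the indicator of an offending event $\{V=\omega\}$ or $\{U=V\}$, whose probability $\varrho$ lies in $(\tau,1)$. Then $H_F(Y)\le\varrho\log(3/\varrho)\le\varrho\log(3/\tau)$, and with probability at least $\varrho$ the split lowers $N_1+N_2$. If (R3) fails, let $Y$ be the offending view. Its entropy is at most $|B_J|\log q$, and the sum of entropies drops by more than $\Lambda$ in expectation. If (R4) fails, let $Y$ be the offending centre. Its entropy is at most $\log q$, and $N_3$ drops by more than $m$.
\end{proof}

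To \emph{regularize} a set means to apply the splits of Lemma~\ref{regular} until it is regular. This ends after finitely many splits, and it does not decrease the expectation of $\log|F|-\Psi(F)$.

\begin{Theorem}\label{upper}
Suppose that $\val(\T)<1-30\varepsilon L|K|$. For all large $q$, the channel associated with the tables of Lemma~\ref{tables} satisfies
\[
 \Cu(W,\delta)\le\frac{31\,r}{m\varphi}\log q .
\]
\end{Theorem}
\begin{proof}
Suppose that some code of length $n$, with all distances greater than $\delta n$, has a larger rate. Replacing $*$ by a fixed letter of $\ZZ_k\times\A^r$ does not decrease any distance, so we may assume that $*$ does not occur. Fixing all first components and colours costs $O(n)$ bits. We obtain a homogeneous subcode $\Code$ with
\begin{equation}\label{size}
 \log|\Code|\ge\frac{30\,nr}{m\varphi}\log q .
\end{equation}
We will deduce that $\val(\T)\ge1-30\varepsilon L|K|$.

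\medskip\noindent\emph{Step 1: An upper bound for the distance.}
For $x,y\in\Code$ put
\begin{align*}
 T_v(x,y)&=g_{t_v}\big(X_v(x),X_v(y)\big)+\alpha\sum_{s\in S}\sum_{\ell\in[r]}h_{s,\ell}\big(X^s_{v,\ell}(x),X^s_{v,\ell}(y)\big),\\
 D_v(x,y)&=\sum_{s\in S}\max_\ell h_{s,\ell}\big(X^e_{v,\ell}(x),X^e_{v,\ell}(y)\big).
\end{align*}
The indicator that position $v$ distinguishes $x$ from $y$ is at most the value of $p+g_{t_v}$ at $(X_v(x),X_v(y))$. This includes the case of equal letters, because $p\ge0$. By \eqref{p}, the indicator is therefore at most
\begin{equation}\label{site}
 \theta+T_v(x,y)-\alpha D_v(x,y).
\end{equation}
Write $T_v(F,F')$ for the average of $T_v$ over $F\times F'$, and let $T=\sum_vT_v$.

Let $F$ be regular. A constant field contributes zero to $T_v(F,F)$, and for a light field the first part of Lemma~\ref{tables} applies. For large $q$ this gives
\begin{equation}\label{start}
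 T_v(F,F)\le\eta+\alpha|S|r(\beta+\eta)\le\varphi .
\end{equation}

Call $F$ \emph{large} if $|F|\ge2/\varphi$. We claim that
\begin{equation}\label{centres}
 \text{on a large regular set, at most $2\varepsilon rn$ centres are constant.}
\end{equation}
Let $n_0$ be the number of positions with at least $\varepsilon r$ constant centres. These positions distinguish no two words of $F$. We average the distance over $F\times F$, as in the Plotkin bound. By \eqref{site} and \eqref{start},
\[
 (1-\varphi)\delta n\le(\theta+\varphi)(n-n_0).
\]
Together with \eqref{parameters} this yields $n_0\le4\varphi n/\delta\le\varepsilon n$, and \eqref{centres} follows.

\medskip\noindent\emph{Step 2: A random process on pairs of subcodes.}
The state of the process consists of two regular sets $F,F'\subseteq\Code$ and a set $\M\subseteq[n]\times S$ of \emph{marks}. To begin, regularize $\Code$ once, let both $F$ and $F'$ be the result, and let $\M$ be empty.

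For $s\in S$, $\ell\in[r]$ and a view $U$, define
\begin{align*}
 n_+&=|\{v: X^s_{v,\ell}=U\text{ on }F\cup F'\}|,\\
 n_-&=|\{v: X^e_{v,\ell}=U\text{ on }F\cup F',\ (v,s)\notin\M\}|.
\end{align*}
Call $(s,\ell,U)$ \emph{unbalanced} if $U$ is constant on neither $F$ nor $F'$, and if $n_-\ge1$ and $n_+\le(1-\varepsilon)n_-$. As long as there is an unbalanced triple, choose one and perform the following \emph{round}.
\begin{enumerate}
\item Draw $(\xi,\xi')$ from the coupling of Lemma~\ref{coupling} for $U$ and $h_{s,\ell}$. The lemma applies by (R1).
\item If $h_{s,\ell}(\xi,\xi')=1$, add to $\M$ the $n_-$ pairs $(v,s)$ counted above.
\item Replace $F$ by $F\cap\{U=\xi\}$ and $F'$ by $F'\cap\{U=\xi'\}$. Then regularize the two sets independently.
\end{enumerate}
Each round shrinks $F$, so the number of rounds is bounded. By construction, at the end of every round
\begin{equation}\label{marks}
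 \sum_vD_v(x,y)\ge|\M|\qquad\text{for all }(x,y)\in F\times F'.
\end{equation}

\medskip\noindent\emph{Step 3: The sets remain large.}
Given the past, a round adds at least $1/5$ marks in expectation. Since $|\M|\le|S|n$, the expected number of rounds is at most $5|S|n$. The coupling has the correct marginals, so from the point of view of $F$ alone a round is a split by $U$ followed by a regularization. It lowers the expectation of $\log|F|-\Psi(F)$ by at most $|B_J|\log q$. By Lemma~\ref{regular} and the choice of $r$, the final set satisfies
\[
 \EE\big[\log|\Code|-\log|F|\big]\le\Psi(\Code)+5|S||B_J|\,n\log q\le\frac{7nr}m\log q .
\]
The random variable on the left is nonnegative. By Markov's inequality and \eqref{size}, we have $|F|\ge|\Code|^{1/2}\ge2/\varphi$ except with probability at most $\varphi/2$. The same holds for $F'$. In particular, if $(x,y)$ is drawn uniformly from the final set $F\times F'$, then
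\begin{equation}\label{distinct}
 \Pr(x=y)\le\varphi .
\end{equation}

\medskip\noindent\emph{Step 4: There are few marks.}
Consider one round, conditioned on the past, and put $\pi_1=\pi(h_{s,\ell}=1)\ge1/5$. The expected increase of $|\M|$ is $\pi_1n_-$. The independent regularizations do not change the expectation of $T(F,F')$, so only the coupled draw has to be considered.

The $n_+$ terms of $T$ with kernel $h_{s,\ell}$ whose view coincides with $U$ on $F\cup F'$ each increase by at most $\alpha\pi_1$ in expectation. By (R1) and (R2), Lemma~\ref{coupling} applies to all other terms. Every field occurs in at most one term, with a coefficient of at most one. By (R3), the total expected change of these terms is at most $\eta\Lambda/\beta=o(1)$. The expected change of
\[
 T(F,F')-\alpha(1-\varepsilon/2)|\M|
\]
in the round is therefore at most
\[
 \alpha\pi_1\big(n_+-(1-\varepsilon/2)n_-\big)+o(1)\le-\frac{\alpha\varepsilon}{10}+o(1)\le0 .
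\]
By \eqref{start}, the initial value is at most $\varphi n$. For the final state we obtain
\[
 \EE\,T(F,F')\le\varphi n+\alpha(1-\varepsilon/2)\,\EE|\M| .
\]
Combining this with \eqref{site}, \eqref{marks} and \eqref{distinct} gives
\[
 (1-\varphi)\delta n\le\EE\,d(x,y)\le(\theta+\varphi)n-\frac{\alpha\varepsilon}2\,\EE|\M| .
\]
Hence $\EE|\M|\le8\varphi n/(\alpha\varepsilon)=\varepsilon n/2$. With probability at least $1/2-\varphi>0$, the process ends in a state in which $F$ and $F'$ are large and $|\M|\le\varepsilon n$. We fix such a state. It has no unbalanced triple.

\medskip\noindent\emph{Step 5: Extraction of an action.}
By \eqref{centres}, there is an index $\ell$ such that at most $4\varepsilon n$ of the centres $X_{v,\ell}(e)$ are constant on $F$ or on $F'$. Let $Z$ be the set of functions $F\cup F'\to[q]$. For each $v$ and $u$, the restriction of $X_{v,\ell}(u)$ to $F\cup F'$ consists of a fixed colour and an element of $Z$. Call this pair $a_v(u)$. Since the code is homogeneous, each $a_v$ is a chart over $Z$. Moreover, $a^s_v=a^e_{v'}$ if and only if $X^s_{v,\ell}=X^e_{v',\ell}$ on $F\cup F'$.

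Fix $s\in S$, and match as many of the views $a^e_v$ as possible with equal views $a^s_{v'}$. Group the views $a^e_v$ into classes of equal ones. The classes that are constant on $F$ or on $F'$ contain at most $4\varepsilon n$ indices in total, because the view determines the centre. For every other class we have $n_--n_+\le\varepsilon n_-$, since no triple is unbalanced. The number of unmatched views is thus at most
\[
 4\varepsilon n+|\M|+\varepsilon n\le6\varepsilon n .
\]
Extending the matching to a permutation gives the first hypothesis of Lemma~\ref{extract} with $\gamma=6\varepsilon$. The second hypothesis follows from (R4) and the choice of $\ell$. We conclude that $\val(\T)\ge1-30\varepsilon L|K|$, a contradiction.
\end{proof}

\section{Algorithmic Computability of the Zero-Error Capacity with Erasures}\label{results}

The ratio between the bounds of Lemma~\ref{direct} and Theorem~\ref{upper} grows with $m$. This leads to our main theorem.

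\begin{Theorem}\label{main}
Let $\delta\in(0,1)$ be computable and let $c\ge1$. Consider pairs $(W,\lambda)$, where $W$ is a rational channel on arbitrary finite alphabets and $\lambda$ is a positive rational number. There is no semi-decidable set of such pairs that contains every pair with
\[
 c\,\big(\Cu(W,\delta)+1\big)\le\lambda
\]
and no pair with $C_0(W,\delta)\ge\lambda$.
\end{Theorem}
\begin{proof}
Suppose that $\mathcal S$ is such a set. By increasing $c$ we may assume that it is an integer. Given a Turing machine, compute the test $\T$ of Theorem~\ref{tests}. For each rational $\varepsilon\in(0,1)$, compute $\alpha,\varphi,\theta,k$ as in \eqref{parameters} and put
\[
 m=\Big\lceil\frac{64\,ck}{\varphi^2\varepsilon}\Big\rceil .
\]
For every power $q$ of two with $\varphi\varepsilon\log q\ge2$, and for each of the finitely many systems of tables, form the associated channel $W$ and the rational number
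\[
 \lambda=\frac{r\varphi\varepsilon}{2k}\log q .
\]
We enumerate all these pairs, run the semi-decision procedure for $\mathcal S$ on them in parallel, and stop as soon as one pair is accepted.

If the machine halts, then $\val(\T)=1$. By Lemma~\ref{direct}, every enumerated pair satisfies $C_0(W,\delta)\ge\lambda$, so our procedure runs forever.

If the machine does not halt, then $\val(\T)<1-30\varepsilon L|K|$ for some $\varepsilon$. For this $\varepsilon$ and all large $q$, Theorem~\ref{upper} provides tables with
\[
 c\,\Cu(W,\delta)\le\frac{31\,cr}{m\varphi}\log q\le\frac{31}{32}\lambda .
\]
When $q$ is so large that $\lambda\ge32c$, this pair belongs to $\mathcal S$, and our procedure stops.

The set of machines that do not halt would therefore be semi-decidable, which is false.
\end{proof}

\begin{Corollary}\label{consequences}
Let $\delta\in(0,1)$ be computable and let $c\ge1$. In the following, $W$ ranges over rational channels on arbitrary finite alphabets.
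\begin{enumerate}
\item No Turing machine computes from $W$ a rational number $R(W)$ with
\[
 \frac1c\,C_0(W,\delta)-c\le R(W)\le c\,\Cu(W,\delta)+c .
\]
\item There is no sequence of rational upper bounds $R_N(W)\ge C_0(W,\delta)$, computable from $N$ and $W$, such that $\inf_NR_N(W)\le c\,\Cu(W,\delta)+c$ for all $W$.
\item The set of pairs $(W,\lambda)$ with rational $\lambda$ and $C_0(W,\delta)<\lambda$ is not semi-decidable.
\item If $(W_i)$ is an effective enumeration of the rational channels, then $(C_0(W_i,\delta))$ is not a computable sequence. Thus Banach--Mazur computability fails along a sequence of channels whose confusability graphs are known.
\end{enumerate}
The last two statements also hold for $\Cu$.
\end{Corollary}
\begin{proof}
We may assume that $c$ is an integer. In the first case, the set $\{(W,\lambda):c(R(W)+c)<\lambda\}$ would contradict Theorem~\ref{main} with the constant $3c^2$. In the second case, the set of pairs with $R_N(W)<\lambda$ for some $N$ would contradict it with the constant $2c$. The third statement is immediate from the theorem, for both $C_0$ and $\Cu$. It implies the fourth, since the strict inequality between a term of a computable sequence and a rational number is semi-decidable.
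\end{proof}

\begin{Remark}
Unbounded input alphabets are necessary in Theorem~\ref{main}. On a fixed alphabet there are only finitely many graphs, so a finite table approximates $C_0(W,\delta)$ for all rational channels to any one prescribed accuracy.
\end{Remark}

\section{Conclusion and Discussion}\label{conclusions}

The evaluation of a zero-error capacity has two stages: one finds the confusability graph, and one determines the best rate for that graph. Boche and Deppe \cite{BD} showed that the first stage is an obstacle for channels with computable real entries. We have shown that, for every fixed computable erasure fraction $\delta\in(0,1)$, the second stage cannot be carried out by an algorithm for all finite graphs, even up to a constant factor. By Corollary~\ref{consequences}, no effective hierarchy of converse bounds comes within a constant factor of $C_0(W,\delta)$ for all channels. This applies in particular to hierarchies of linear or semidefinite programs.

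We have not proved that the Shannon capacity of graphs is uncomputable. Although $C_0(W,\delta)$ converges to $C_0(W)$ by Lemma~\ref{limit}, our channels depend on $\delta$. Moreover, our converse works with the expected number of distinguishing positions. For $\delta=0$ one would have to find two codewords with no distinguishing position at all, and a small linear error term could no longer be tolerated.

Our results concern a single algorithm for all channels. They do not exhibit one finite channel whose capacity is a non-computable real number. The existence of such a channel was raised in \cite{BD} for $\delta=0$, and we leave it open for $\delta>0$ as well.

\end{document}
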